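# Conditionally Tight Lower Bounds for a Balanced 2-Clustering Problem with Small Integer Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of splitting $N$ points of $\mathbb R^q$ into two clusters of given sizes. The cost is the cardinality-weighted sum of squared distances to two centers, the centroid of the first cluster and the origin. The problem has an approximation scheme whose running time grows as $(1/\varepsilon)^{q/2}$. For integer coordinates bounded by $B$, it has an exact algorithm whose running time grows at most as $(2NB+1)^q$, up to a polynomial factor. We prove that, under the Strong Exponential Time Hypothesis and with $q$ part of the input, neither exponent can be lowered by a constant factor, even if $B=1$. Under the Exponential Time Hypothesis, for every fixed $B$, the best factor $f(q)$ in an exact running time $f(q)N^{O(1)}$ is $(B+1)^{\Theta(q^2)}$. Under the same hypothesis, for fixed $B$ and with repeated points allowed, the threshold dimension for the existence of an FPTAS has order $\sqrt{\log N}$.

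**Keywords:** Balanced clustering · Integer coordinates · Lower bound · Exponential Time Hypothesis · FPTAS

## 1 Introduction

This paper concerns the limits of algorithms for balanced 2-clustering with one given center. Kel'manov and Motkova [1] gave a fully polynomial-time approximation scheme (FPTAS) for this problem in fixed dimension, and raised the question of which subclasses admit such a scheme. They also have a pseudopolynomial algorithm for integer inputs of fixed dimension.

These two algorithms suggest classifying inputs by their dimension and the size of their coordinates. Small coordinates are common in practice, for instance in votes and ratings. We determine, under standard hypotheses, how much they help.

Section 2 states the problem and reviews known and new results. Section 3 proves the auxiliary statements. Section 4 describes the reduction and derives the lower bounds.

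## 2 Problem Formulation, Related Problems, Known and New Results

We write $\|\cdot\|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the scalar product, and $a_+=\max\{a,0\}$. Logarithms are binary, and $\Delta f(t)=f(t)-f(t-1)$.

**Problem 1** (*Balanced variance-based 2-clustering with given center*). *Given* a set $\mathcal Y$ of $N$ points in $\mathbb R^q$ and an integer $0<M<N$. *Find* a subset $\mathcal C\subset\mathcal Y$ of size $M$ minimizing

$$F(\mathcal C)=M\sum_{y\in\mathcal C}\|y-\overline y(\mathcal C)\|^2+(N-M)\sum_{y\in\mathcal Y\setminus\mathcal C}\|y\|^2,$$

where $\overline y(\mathcal C)$ is the centroid of $\mathcal C$.

The definition also makes sense with repeated points. We allow them in Lemmas 1 and 2 and in Theorem 3. An input is *$B$-bounded* if its coordinates are integers of absolute value at most $B$.

Problem 1 is strongly NP-hard and has no FPTAS unless P = NP [2]. The scheme of [1] takes time $O(qN^2(\sqrt{2q/\varepsilon}+1)^q)$. The exact algorithm of [3] takes time $O(qN(2MB+1)^q)$ on $B$-bounded inputs. Later work includes a scheme for general weights [4] and a polynomial 2-approximation in arbitrary dimension [5]. Enumerating the cells of an arrangement, as in [6], solves $B$-bounded inputs in time $(B+1)^{O(q^2)}N^{O(1)}$ (Lemma 2).

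The closest lower bounds concern maximizing the Euclidean norm over a zonotope. For a zonotope centered at the origin, this is Problem 1 with $\mathcal Y=-\mathcal Y$ and $M=N/2$. Das et al. [7] and Dewasurendra and Jayawardhana [8] proved W[1]-hardness in the dimension. Under the Exponential Time Hypothesis, the exponent of the input length must be linear in $q$ [7]. Such reductions need unbounded coordinates, because for fixed $B$ the problem is fixed-parameter tractable. For integer programming, a pseudopolynomial algorithm is known to be conditionally optimal on matrices with small entries [9]. We know of no such result for Problem 1.

We use two standard hypotheses on deterministic algorithms [10, 11].

- The *Exponential Time Hypothesis* (ETH) implies that, for some $s>0$, 3-colorability of graphs with $V$ vertices cannot be decided in time $O(2^{sV})$.
- The *Strong Exponential Time Hypothesis* (SETH) says that for every $\eta>0$ there is an $\ell$ such that $\ell$-SAT with $V$ variables cannot be decided in time $O(2^{(1-\eta)V})$.

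We obtain three results. In each of them the dimension is part of the input.

1. Under ETH, the factor $(B+1)^{O(q^2)}$ is optimal for every fixed $B$, up to the constant in the exponent (Theorem 2).
2. Consider $B(N)$-bounded inputs of dimension at most $q(N)$, with repetitions allowed, where both functions are nondecreasing and efficiently computable. If $\min\{q,\ q^2\log(B+1)/\log N\}$ is bounded, the problem is polynomially solvable. If it tends to infinity, then under ETH there is no FPTAS (Theorem 3).
3. Under SETH, the exponents $q/2$ of [1] and $q$ of [3] cannot be lowered by a constant factor, even on subsets of $\{-1,0,1\}^q$ (Theorem 4).

As in [7], we arrange for the objective to measure a squared distance from admissible choices. The new part is doing so with bounded coordinates and few additional dimensions.

## 3 Foundations of the Reduction

The first two lemmas are standard.

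**Lemma 1.** *For every cluster $\mathcal C$ of size $M$,*

$$F(\mathcal C)=(N-M)\sum_{y\in\mathcal Y}\|y\|^2+(2M-N)\sum_{y\in\mathcal C}\|y\|^2-\Big\|\sum_{y\in\mathcal C}y\Big\|^2.\tag{1}$$

*On a $B$-bounded input, every $(1+\varepsilon)$-approximate solution with $\varepsilon=1/(2qB^2N^2)$ is optimal. Repeating every point $a$ times and replacing $M$ by $aM$ multiplies the optimum by $a^2$.*

*Proof.* Expanding the squares gives (1). On a $B$-bounded input, $F$ is an integer between $0$ and $qB^2N^2$, which gives the second claim. The right side of (1) extends to a concave function of the fractional indicator vector $z\in[0,1]^N$, $\sum z_i=M$. Its minimum is attained at a vertex, and the vertices are integral. This gives the last claim. □

**Lemma 2.** *An integer input with $D\ge2$ distinct points can be solved in time $D^{O(q)}$ times a polynomial in its length.*

*Proof.* We have $-\|s\|^2\le\|u\|^2-2\langle s,u\rangle$, with equality for $u=s$. Let $u^*$ be the sum of an optimal cluster. By (1), any $M$ points with the smallest values of $(2M-N)\|y\|^2-2\langle y,u\rangle$ at $u=u^*$ form an optimal cluster (cf. [1, Lemma 4]).

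The order of these values is constant on each open cell of an arrangement of at most $D^2$ hyperplanes. It remains a valid nonstrict order on the closure of the cell. So it suffices to try one point $u$ from each of the $D^{O(q)}$ cells. The cells can be listed by inserting the hyperplanes one at a time and using linear programming. □

Our reductions pass through the following problem.

**Problem 2** (*Linear forms with prescribed values*). *Given* vectors $a_1,\dots,a_k\in\{-1,0,1\}^p$ and sets $S_1,\dots,S_k\subseteq\{-n,\dots,n\}$. *Decide* whether some $x\in\{-n,\dots,n\}^p$ satisfies $\langle a_j,x\rangle\in S_j$ for all $j$.

The *width* of an instance is the largest number of nonzero entries in a vector $a_j$. An instance with an empty $S_j$ can be rejected at once, so we assume that all $S_j$ are nonempty.

**Lemma 3.** *Let $d$ be a multiple of 4. The 3-colorability of a graph with $V$ vertices reduces, in time polynomial in $d$ and $n$, to Problem 2 with width 2, $p=d/2$, $k\le d^2$ and $n=9^{\lceil4V/d\rceil}$.*

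*Proof.* After adding isolated vertices, divide the vertices into $d/4$ parts of size $\lceil4V/d\rceil$. Number the colorings of each part by $0,\dots,D-1$, where $D=\sqrt n$. Give part $i$ two variables, constrained by $x_i\in\{0,\dots,D-1\}$ and $x_i'\in\{0,D,\dots,(D-1)D\}$.

The sum $x_i+x'_l$ determines both summands. For $l=i$, constrain it so that $x_i'=Dx_i$ and coloring $x_i$ is proper. For $l\ne i$, constrain it so that colorings $x_i$ and $x_l'/D$ are compatible. □

A sharp exponent requires an encoding that wastes almost no variables. The next lemma removes large coefficients at a small cost. It is a batch code in the sense of [13], built from lines in a finite space.

**Lemma 4.** *Let $D\ge2P$ be a power of two, and let integer variables $x_i$ be indexed by a set $I\subseteq\mathbb F_D^3$. There is a family of $2PD^2$ lines $e$ with the following property. If $z_e=\sum_{i\in e\cap I}x_i$, then every sum of at most $P$ variables $x_i$, with repetitions allowed, equals a linear form in $(x,z)$ with coefficients $0,\pm1$, at most $PD$ of them nonzero.*

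*Proof.* Take all lines with directions $(1,\alpha,\alpha^2)$ for $2P$ distinct values of $\alpha$. Any three of these directions are linearly independent.

Given a sum $\sum_l x_{i_l}$, choose lines $e_l\ni i_l$ in turn so that $e_l\setminus\{i_l\}$ misses all earlier lines. An earlier line through $i_l$ forbids one direction. Any other earlier line spans a plane with $i_l$ and so forbids at most two. Hence a choice always exists.

The chosen lines are distinct, and the sets $e_l\setminus\{i_l\}$ are disjoint. The required form is

$$\sum_l\Big(z_{e_l}-\sum_{i\in(e_l\cap I)\setminus\{i_l\}}x_i\Big).\qquad\square$$

**Lemma 5.** *Fix $\ell$ and $\sigma$, and put $\beta=1/(20\ell)$. Consider an $\ell$-CNF formula with a sufficiently large number $V$ of variables, each occurring in at most $\sigma$ clauses. Let $D$ be the largest power of two with $D^3\le V^{1-\beta}$, and put $d=D^3$, $\nu=D^2$. Satisfiability of the formula reduces in time $2^{o(V)}$ to Problem 2 with width at most $\nu$ and*

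$$p+\nu=d,\qquad k=O(V),\qquad \log n\le(1+o(1))V/d.$$

*Proof.* Put

$$b=\lceil2\beta\log V\rceil,\qquad P=\ell\,2^{(b+1)\ell},\qquad p_0=d-(2P+1)D^2.$$

Then $P=O(V^{1/10})=o(D)$, so $p_0=(1-o(1))d$.

Color the Boolean variables greedily with $\ell\sigma+1$ colors so that variables sharing a clause get different colors. Cut the color classes into pieces of at most $p_0b$ variables. This gives $\tau\le V/(p_0b)+\ell\sigma+1=O(V^\beta)$ pieces. By the prime number theorem, each piece can be given its own prime between $2^b$ and $2^{b+1}$.

Introduce integer variables $x_1,\dots,x_{p_0}$. In the piece with prime $\mu$, give each Boolean variable its own pair $(i,h)$ with $1\le i\le p_0$ and $0\le h<b$. Its value is defined as bit $h$ of $x_i\bmod\mu$. Every integer vector now defines a truth assignment. By the Chinese remainder theorem, every assignment comes from a vector with $0\le x_i<2^{\tau(b+1)}$.

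Consider a clause whose variables are stored in $x_{i_1},x_{i_2},\dots$ with primes $\mu_1,\mu_2,\dots$. These primes are distinct because of the coloring. The value of

$$\sum_l\Big(\prod_{l'\ne l}\mu_{l'}\Big)x_{i_l}$$

determines every residue $x_{i_l}\bmod\mu_l$, and therefore the truth value of the clause. This form is a sum of at most $P$ variables with repetitions. Index the $x_i$ by points of $\mathbb F_D^3$, rewrite the form by Lemma 4, and prescribe the values at which the clause is true.

Finally, add the $2PD^2$ variables $z_e$ with the constraints $z_e-\sum_{i\in e\cap I}x_i\in\{0\}$. The bound $n=D2^{\tau(b+1)}$ covers all variables and forms in the encoding of any assignment. The stated estimates follow. □

Next we make the system of forms symmetric and its infeasibility robust.

**Lemma 6.** *Let an instance of Problem 2 have width at most $\nu$, and let $d\ge p+\nu$ be a power of two. Put $m=2d^2(k+p+\nu+1)$. In time polynomial in $d,k,n$ one can construct vectors $v_1,\dots,v_m\in\{-1,0,1\}^d$ and nonempty sets $T_j\subseteq\{-dn,\dots,dn\}$ such that:*

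1. *$\|v_j\|^2=\nu$ for all $j$, $\ \sum_jv_j=0$, and $\sum_jv_jv_j^{\mathsf T}=(m\nu/d)I$;*
2. *if the instance is solvable, some $x\in\mathbb Z^d$ has $\langle v_j,x\rangle\in T_j$ for all $j$;*
3. *otherwise, every $x\in\mathbb R^d$ has $\operatorname{dist}(\langle v_j,x\rangle,T_j)\ge1/(2d^2)$ for some $j$.*

*Proof.* Add the $p$ constraints $x_i\in\{-n,\dots,n\}$. Use $\nu$ of the new coordinates as dummy variables $z_1,\dots,z_\nu$, and add dummies to each form until it has exactly $\nu$ terms. Then add the $\nu+1$ constraints $\sum_lz_l\in\{0\}$ and $\sum_lz_l-2z_i\in\{0\}$.

For each resulting vector, take its $d$ cyclic shifts. Multiply each shift coordinatewise by each row of the Sylvester–Hadamard matrix of order $d$, and take both signs. These $2d^2$ vectors sum to zero, and their outer products sum to $2d\nu I$. One of them is the original vector, which keeps its set. The others get the set $\{-dn,\dots,dn\}$. This proves statement 1. Setting the new coordinates to zero proves statement 2.

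Suppose that all distances in statement 3 are less than $\gamma=1/(2d^2)$. The dummy constraints give $|z_i|<\gamma$. Hence each original variable is within $\nu\gamma$ of some $x_i'\in\{-n,\dots,n\}$. The integer $\langle a_j,x'\rangle$ is then within $(\nu^2+1)\gamma<1$ of $S_j$, so $x'$ is a solution. □

**Lemma 7.** *For every nonempty $S\subseteq\{-L,\dots,L\}$ there is an explicit integer-valued function $f$ on $\{-L,\dots,L\}$ such that*

$$f(t)\ge2t^2+\operatorname{dist}(t,S)^2,\qquad |\Delta f(t)|\le8L,\qquad \Delta f(t+1)-\Delta f(t)\ge2,$$

*and $f(t)=2t^2$ for $t\in S$.*

*Proof.* Put $f(t)=2t^2+\pi(t)$. Here $\pi(t)=(t-s)(s'-t)$ between consecutive elements $s<s'$ of $S$, and $\pi(t)=\operatorname{dist}(t,S)^2$ elsewhere.

Between $s$ and $s'$, the function $t^2+\pi(t)$ is linear with slope $s+s'$. Beyond an extreme element $s$, it is a convex parabola with slope $2s$ at $s$. So it is convex, and adding $t^2$ gives the last inequality. Both $2t^2$ and $\pi$ have slopes of absolute value at most $4L$. The other claims are immediate. □

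The last tool is a positional code whose words all have the same norm.

**Lemma 8.** *Let $B$ be odd and $R=(B+1)^r$. There is an injective map $\chi:\mathbb Z/R\mathbb Z\to\{-B,\dots,B\}^{5r}$ with $\|\chi(z)\|^2=rB^2$ and the following properties. Divide the coordinates into $r$ blocks of five. Let $\omega$ have the entry $(B+1)^i$ in the first coordinate of block $i$, for $0\le i<r$, and zeros elsewhere. Then*

$$\langle\chi(z),\omega\rangle=2(z\bmod R)-(R-1).$$

*Moreover, $\mathbb E\langle\chi(z),\zeta\rangle^2\le B^2\|\zeta\|^2$ for uniformly random $z$ and every fixed $\zeta$.*

*Proof.* By the four-square theorem, each digit $a\in\{0,\dots,B\}$ has a vector $\theta(a)\in\mathbb Z^5$ of norm $B$ with first coordinate $2a-B$. Exhaustive search finds it in time polynomial in $B$. Since $B$ is odd, we may require $\theta(B-a)=-\theta(a)$.

Let $\chi(z)$ list these vectors for the base-$(B+1)$ digits of $z\bmod R$. The identity follows by summation. For uniform $z$, the blocks are independent, have mean zero and have norm $B$. This gives the last inequality. □

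## 4 Reduction and Lower Bounds

We now reduce Problem 2 to Problem 1. Each form is represented by *chains* of points that agree in their first $d$ coordinates. In the intended solution, the cluster takes an initial segment of every chain, and the length of the segment records the value of the form.

For this to work, the points of a chain need many different prices. We write the prices in positional notation in additional coordinates. A set of *anchors*, which every optimal cluster contains, converts the digits into costs.

The digits also enter the last term of (1), where they could reward unintended clusters. Three devices control this effect.

- Each point stores a difference of consecutive states, so the digits telescope along an initial segment.
- The chains are spread over several groups of coordinates and, when dimensions are scarce, over all additive shifts of the encoded numbers.
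- Overflow from the top digit is stored in the squared norm of the point. The cardinality weights charge for it through the coefficient $2M-N$ in (1), so it does not accumulate in any coordinate.

Let $\nu,d,m$ be as in Lemma 6, and let $B$ be odd. Put $G=md^2$ and $L=Gdn$. Let $R=(B+1)^r$ be the least power of $B+1$ that is at least $B^2m^2L$. The reduction has two modes, which differ in the set $\mathcal P$ of shifts:

- *masked mode*: $\mathcal P=\{0,\dots,R-1\}$ and $\lambda=1$;
- *plain mode*: $\mathcal P=\{0\}$ and $\lambda=r$.

We assume that

$$\nu^2\ge150\lambda d,\tag{2}$$

and put

$$K=\lceil72\lambda d/\nu\rceil,\qquad J=mK|\mathcal P|,\qquad \kappa=B^2\nu J/d,\qquad U=\kappa R/2.$$

*Remark 1.* Condition (2) gives $\nu\ge150$ and $2K\le\nu\le d$. Since $2d^2$ divides $m$, the number $\kappa$ is a multiple of 8. Also $m>108$, $R>16dL$, $R\ge m(2L+1)$ and $U\le R^3$.

The space has $d$ *main* coordinates, $3r$ *tag* coordinates and $K$ *groups*. A group consists of two *flag* coordinates and two *banks*, numbered 0 and 1. A bank consists of three *registers* of $5r$ coordinates each. Unspecified coordinates are zero.

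**Algorithm $\mathcal R$.**

*Input:* an instance of Problem 2, numbers $\nu,d,B$, and a mode.

**Step 1.** Construct $v_j$ and $T_j$ by Lemma 6. Construct $f_j$ by Lemma 7 for the set $GT_j$. Give the pairs $(j,t)$, where $1\le j\le m$ and $-L\le t\le L$, distinct numbers $\iota(j,t)\in\{0,\dots,R-1\}$.

**Step 2.** Index the $J$ chains by triples $c=(j,g,\rho)$, where $1\le j\le m$, $1\le g\le K$ and $\rho\in\mathcal P$. For $-L\le t\le L$ put

$$z_{c,t}=f_j(t)+8Lt+\rho,\qquad Q_{c,t}=\lfloor z_{c,t}/R\rfloor.$$

Define a state vector $w_{c,t}$ supported on group $g$. The three registers of its bank $t\bmod2$ contain

$$\chi(z_{c,t}),\qquad \chi(\iota(j,t)+\rho),\qquad \chi(\rho).$$

Its flags are $t\bmod2$ and $Q_{c,t}\bmod2$.

**Step 3.** With $v_j$ placed in the main coordinates, create the chain points

$$y_{c,t}=Bv_j+w_{c,t}-w_{c,t-1},\qquad -L<t\le L.$$

**Step 4.** Create $U$ anchors with distinct tags from $\{0,\dots,B\}^{3r}$. Choose disjoint sets of anchors of sizes $\kappa(B+1)^i/8$, for $0\le i<r$. An anchor of set $i$ gets the entry $-1$ in the first coordinate of block $i$ of the first register of all $2K$ banks.

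**Step 5.** Let $\mathcal Y$ consist of the chain points and the anchors. Put $M=U+LJ$, and compute the constant $A$ in (5) below.

*Output:* $\mathcal Y$, $M$ and $A$.

**Theorem 1.** *Under condition (2), Algorithm $\mathcal R$ runs in time polynomial in $B,d,k,n$. It produces a $B$-bounded set of distinct points with*

$$q=d+O(\lambda rd/\nu),\qquad N\le(Bdk)^{O(1)}n|\mathcal P|,\qquad\text{where } R\le(Bdk)^{O(1)}n.$$

*The instance of Problem 2 is solvable if and only if $\min F\le A$.*

*Proof.* The size and time bounds follow from the definitions. Consecutive states occupy different banks, so the input is $B$-bounded.

A chain point determines $g$ by its support and the parity of $t$ by its first flag. Bank $t\bmod2$ then determines $\rho$ and $(j,t)$. The anchors have distinct tags and zero main coordinates. So all points are distinct.

*Prices.* We have $N=U+2LJ$, and hence $2M-N=U$. Let $s_0$ be the sum of the anchors, and put

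$$\Lambda(y)=U\|y\|^2-2\langle y,s_0\rangle,\qquad s=\sum_{y\in\mathcal C}y-s_0.$$

By (1),

$$F(\mathcal C)=\mathrm{const}+\sum_{y\in\mathcal C}\Lambda(y)-\|s\|^2.\tag{3}$$

Since $0\le z_{c,t}-z_{c,t-1}\le16L\le R$, the difference $Q_{c,t}-Q_{c,t-1}$ is 0 or 1. It therefore equals the square of the second flag of $y_{c,t}$, and

$$\|y_{c,t}\|^2=(\nu+6r)B^2+1+Q_{c,t}-Q_{c,t-1}.$$

The vector $s_0$ equals $-\kappa\omega/8$ on every first register. Elsewhere it vanishes, except on the tags. Lemma 8 gives

$$-2\langle y_{c,t},s_0\rangle=\frac\kappa2\big((z_{c,t}\bmod R)-(z_{c,t-1}\bmod R)\big).$$

As $U=\kappa R/2$, the quotients and remainders combine into

$$\Lambda(y_{c,t})=U\big((\nu+6r)B^2+1\big)+\frac\kappa2\big(\Delta f_j(t)+8L\big).\tag{4}$$

*An optimal cluster contains all anchors.* An anchor $y$ satisfies $\langle y,s_0\rangle\ge0$ and $\|y\|^2\le2K+3rB^2\le(\nu+3r)B^2$. By (4), its price is lower than that of any chain point by at least $3rB^2U$.

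Suppose that $\mathcal C$ omits an anchor. Then it contains a chain point, and we exchange the two. Every point has squared norm at most $(\nu+8r)B^2\le2\nu rB^2$. The vector $s$ is a signed sum of at most $2LJ$ chain points and at most $N-M=LJ$ omitted anchors. So the exchange increases $-\|s\|^2$ by at most $24LJ\nu rB^2$. This is less than $3rB^2U$ because $R>16dL$. By (3), the exchange improves $\mathcal C$.

From now on, $\mathcal C$ contains all anchors and exactly $LJ$ chain points, whose sum is $s$. Put $I_c=\{t:y_{c,t}\in\mathcal C\}$. By (3) and (4),

$$F(\mathcal C)=A+\frac\kappa2\sum_c\Big(f_j(-L)+\sum_{t\in I_c}\Delta f_j(t)\Big)-\|s\|^2,\tag{5}$$

where $j$ is the first index of $c$. The constant $A$ does not depend on $\mathcal C$, so it can be computed from any one such cluster. Lemma 6 gives

$$\sum_cv_j=0,\qquad B^2\sum_cv_jv_j^{\mathsf T}=\kappa I.\tag{6}$$

*Solvable instances.* Take $x$ from statement 2 of Lemma 6. Put $t_c=G\langle v_j,x\rangle\in GT_j$ and $I_c=\{t:-L<t\le t_c\}$. By (6), $\sum_ct_c=0$, so this cluster has size $M$.

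The middle term of (5) equals $\kappa\sum_ct_c^2$. By (6), the main part of $s$ is $\kappa Gx/B$, and its squared norm also equals $\kappa\sum_ct_c^2$. Hence $F(\mathcal C)\le A$.

*Unsolvable instances.* Consider any cluster of size $M$ containing all anchors. Write the main part of $s$ as $\kappa x/B$ and the remaining part as $\kappa\zeta/4$. Put

$$u_j=\langle v_j,x\rangle,\qquad e_{c,t}=\langle w_{c,t}-w_{c,t-1},\zeta\rangle,\qquad h_j(t)=f_j(t)-4u_jt+2u_j^2.$$

Then $\langle y_{c,t},s\rangle=\kappa u_j+\kappa e_{c,t}/4$. By (6), $\sum_cu_j=0$ and $\|s\|^2=\kappa\sum_cu_j^2+\kappa^2\|\zeta\|^2/16$. Substituting

$$-\|s\|^2=\|s\|^2-2\sum_c\sum_{t\in I_c}\langle y_{c,t},s\rangle$$

into (5), we obtain

$$\frac2\kappa\big(F(\mathcal C)-A\big)=\frac\kappa8\|\zeta\|^2+\sum_c\Big[h_j(-L)+\sum_{t\in I_c}\big(\Delta h_j(t)-e_{c,t}\big)\Big].\tag{7}$$

Let $t_j^*$ minimize $h_j$. By convexity, $\Delta h_j(t)\le0$ for $t\le t_j^*$, and $\Delta h_j(t)\ge0$ for $t>t_j^*$. Compare $I_c$ with the initial segment ending at $t_j^*$. Each index in their symmetric difference adds at least $|\Delta h_j(t)|-|e_{c,t}|$ to the bracket in (7). So the bracket is at least $h_j(t_j^*)-E_c$, where

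$$E_c=|\langle w_{c,t_j^*},\zeta\rangle|+|\langle w_{c,-L},\zeta\rangle|+\sum_t\big(|e_{c,t}|-|\Delta h_j(t)|\big)_+.$$

We bound the average of $E_c$ over $\rho\in\mathcal P$, keeping $j$, $g$ and $\zeta$ fixed. Neither $h_j$ nor $t_j^*$ depends on $\rho$.

Group $g$ has eight parts: six registers and two flags. Let $\zeta_g$ be the restriction of $\zeta$ to the group, and let $\zeta_{g,i}$ be its restriction to part $i$. Define nonnegative random variables $X_1,\dots,X_8$ as follows:

- for a flag, $X_i=|\zeta_{g,i}|$;
- for a register in plain mode, $X_i=B\sqrt r\,\|\zeta_{g,i}\|$;
- for a register in masked mode, $X_i=|\langle\chi(z),\zeta_{g,i}\rangle|$ with $z$ uniform.

By Lemma 8, in both modes,

$$\sum_i\mathbb EX_i^2\le\lambda B^2\|\zeta_g\|^2.$$

For every $t$, the absolute contribution of part $i$ to $\langle w_{c,t},\zeta\rangle$ is stochastically dominated by $X_i$. In plain mode this follows from the Cauchy–Schwarz inequality. In masked mode it holds because every encoded number is uniform modulo $R$. The same domination holds for $e_{c,t}$, since a register is used by only one of two consecutive states and a flag changes by at most 1. By convexity,

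$$\mathbb E\big(|e_{c,t}|-|\Delta h_j(t)|\big)_+\le\frac18\sum_i\mathbb E\big(8X_i-|\Delta h_j(t)|\big)_+.$$

Consecutive values of $\Delta h_j$ increase by at least 2. Therefore $\sum_t(a-|\Delta h_j(t)|)_+\le a(a+1)$ for every $a\ge0$. The first two terms of $E_c$ together have expectation at most $2\sum_i\mathbb EX_i$. Using $3X\le X^2+9/4$, we get

$$\mathbb EE_c\le\sum_i\mathbb E\big(8X_i^2+3X_i\big)\le9\lambda B^2\|\zeta_g\|^2+18.$$

Each group serves $J/K$ chains. By the choice of $K$,

$$\sum_cE_c\le\frac{9\lambda B^2J}{K}\|\zeta\|^2+18J\le\frac\kappa8\|\zeta\|^2+18J.\tag{8}$$

Finally, Lemma 7 gives

$$h_j(t)\ge2(t-u_j)^2+\operatorname{dist}(t,GT_j)^2\ge\tfrac23\operatorname{dist}(u_j,GT_j)^2.$$

Apply statement 3 of Lemma 6 to $x/G$. For some $j$ we have $\operatorname{dist}(u_j,GT_j)\ge m/2$, so $h_j(t_j^*)\ge m^2/6$. There are $J/m$ chains with this index, and all the other functions $h_j$ are nonnegative. Now (7) and (8) yield

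$$\frac2\kappa\big(F(\mathcal C)-A\big)\ge\frac{Jm}6-18J>0.\qquad\square$$

The masked mode is economical in dimension, which gives the following consequence.

**Corollary 1.** *There are absolute constants $c_0>0$ and $q_0$ with the following property. If $q\ge q_0$, $B\ge1$ and $V\le c_0q^2\log(B+1)$, then 3-colorability of a graph with $V$ vertices reduces to Problem 1 on a subset of $\{-B,\dots,B\}^q$. The reduction takes time $(Bq)^{O(1)}2^{O(V/q)}$.*

*Proof.* If $B$ is even, use $B-1$ instead. This changes $\log(B+1)$ by a factor of at most 2. Let $d$ be the power of two in $(q/4,q/2]$. Apply Lemma 3, and then Theorem 1 in masked mode with $\nu=d/2$. Condition (2) holds for $d\ge600$.

The resulting dimension is $d+O(r)$, where

$$r=O\Big(\log q+\frac{V}{q\log(B+1)}\Big)=O(\log q+c_0q).$$

For small $c_0$ and large $q_0$, the dimension is at most $q$. Append zero coordinates if necessary. □

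**Theorem 2.** *Assume ETH. There is an absolute constant $c_1>0$ such that, for every fixed $B\ge1$, Problem 1 on subsets of $\{-B,\dots,B\}^q$ cannot be solved in time $(B+1)^{c_1q^2}N^{O(1)}$.*

*Proof.* Given a large graph, take the least $q$ with $V\le c_0q^2\log(B+1)$. Corollary 1 produces an input in time $2^{O(\sqrt V)}$. The supposed algorithm then decides 3-colorability in time $2^{(c_1/c_0+o(1))V}$. For small $c_1$ this contradicts ETH. □

**Theorem 3.** *Let $q(N)$ and $B(N)$ be nondecreasing positive integer functions computable in time $N^{O(1)}$, and put*

$$W(N)=\min\Big\{q(N),\ \frac{q(N)^2\log(B(N)+1)}{\log N}\Big\}.$$

*Consider Problem 1 on $B(N)$-bounded inputs of dimension at most $q(N)$, with repeated points allowed.*

1. *If $W$ is bounded, the problem is exactly solvable in polynomial time.*
2. *If $W(N)\to\infty$ and ETH holds, the problem has no FPTAS.*

*Proof.* An input has at most $\min\{N,(2B+1)^q\}$ distinct points. The factor $D^{O(q)}$ in Lemma 2 is therefore $N^{O(W(N))}$, which proves the first statement.

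For the second, fix $\eta>0$. Given a graph with $V$ vertices, put

$$N_0=2^{\lceil\eta V\rceil},\qquad q=\min\{q(N_0),V\},\qquad B=\min\{B(N_0),N_0\}.$$

As $V\to\infty$, we have $q\to\infty$. We also have $q^2\log(B+1)/V\to\infty$. This is clear when $q=V$ or $B=N_0$, and otherwise the ratio is at least $\eta W(N_0)$. So for large $V$, Corollary 1 applies and runs in time $2^{O(\eta V)}$.

Repeat every point $N_0$ times and multiply $M$ by $N_0$. By monotonicity, the new input belongs to the class under consideration. By Lemma 1, an FPTAS finds its exact optimum, and so decides 3-colorability, in time $2^{O(\eta V)}$. The constant in the exponent does not depend on $\eta$, which contradicts ETH. □

*Remark 2.* For fixed $B$, the first case of Theorem 3 is $q(N)=O(\sqrt{\log N})$, and the second is $q(N)/\sqrt{\log N}\to\infty$.

The plain mode is economical in the number of points, which gives sharp exponents.

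**Theorem 4.** *Assume SETH, and let $\alpha_1,\alpha_2\ge0$ satisfy $\alpha_1+2\alpha_2<1$. No algorithm, given $q$, a set $\mathcal Y\subseteq\{-1,0,1\}^q$, $M$ and $\varepsilon\in(0,1)$, finds a $(1+\varepsilon)$-approximate solution of Problem 1 in time*

$$q^{O(q)}\,N^{\alpha_1q+O(1)}\,(1/\varepsilon)^{\alpha_2q+O(1)}.$$

*Proof.* Put $\alpha=\alpha_1+2\alpha_2$ and $\eta=(1-\alpha)/2$, and fix $\ell$. The sparsification lemma [11, 12] rewrites an $\ell$-CNF formula with $V$ variables, in time $2^{\eta V}V^{O(1)}$, as a disjunction of at most $2^{\eta V}$ formulas. Each is an $\ell$-CNF formula in which every variable occurs at most $\sigma(\ell,\eta)$ times.

To each of them apply Lemma 5, and then Theorem 1 in plain mode with $B=1$. Here $r=O(V^\beta)=o(D)$ and $\nu^2=Dd$, so (2) holds for large $V$. We obtain

$$q=d+O(r^2D)=(1+o(1))d,\qquad \log N\le\log n+O(\log V)\le(1+o(1))V/d.$$

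Thus $N^q\le2^{(1+o(1))V}$. Since $d=\Theta(V^{1-\beta})$, both $N$ and $q^q$ are $2^{o(V)}$.

With $\varepsilon=1/(2qN^2)$, the supposed algorithm is exact by Lemma 1 and takes time $2^{(\alpha+o(1))V}$. So $\ell$-SAT can be decided in time $2^{(1-\eta+o(1))V}$ for every $\ell$. This contradicts SETH. □

*Remark 3.* Taking $\alpha_1=0$ shows that the exponent $q/2$ of the scheme in [1] cannot be replaced by $(1-\delta)q/2$ for any fixed $\delta>0$. Taking $\alpha_2=0$ shows the same for the exponent $q$ of the exact algorithm in [3], since $2M+1\le2N$.

## 5 Conclusion

We have shown that, under SETH, the exponents of the known approximation scheme and pseudopolynomial algorithm for Problem 1 are optimal already for coordinates $-1,0,1$, when the dimension is part of the input. Under ETH, a fixed bound $B$ on the coordinates lowers the dependence on dimension to $(B+1)^{\Theta(q^2)}$ and no further.

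The constant in this last exponent remains unknown. Our inputs use both signs and have $M/N$ close to 1. We have not treated 0/1 data, equal cluster sizes, or the variant in which $M$ is optimized.
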